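# The exact dimension for reducing convex-valued set optimization problems from Karaman's order to Kuroiwa's order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For uniformly bounded compact convex values in $\mathbb R^d$, $d\ge 2$, we show that the Minkowski difference order of Karaman et al. is a special case of Kuroiwa's lower set less order. One Lipschitz, Minkowski affine transformation turns every such parametric problem into a convex-valued problem in $\mathbb R^{d^2}$ with the same minimal solutions and the same margins of dominance. The dimension $d^2$ is the least possible for a bounded convex-valued transformation that preserves these margins up to a constant factor. If the new values may be arbitrary compact sets, the least dimension is $\lceil d^2/2\rceil+1$. We also find the critical Hölder exponent for convex-valued transformations in lower dimensions, and show that describing Karaman's order on these sets within $\varepsilon$ takes on the order of $\varepsilon^{-(d^2-1)/2}$ scalar criteria.

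**Mathematics Subject Classification:** 90C31, 90C29, 49J53, 52A20

**Keywords:** Set optimization; Stability; Minkowski difference; Order embedding; Lipschitz continuity

## 1 Introduction

Set optimization deals with problems whose outcomes are sets, as happens in robust multiobjective optimization and mathematical finance, see [2, 3]. Its solutions depend on the relation used to compare sets, and the most studied relation is the lower set less order of Kuroiwa [4].

The stability of solutions under Kuroiwa's relations has a large literature. Xu and Li [5] studied the continuity of solution mappings of parametric problems. Han and Huang [6] treated well-posedness and stability, and Zhang and Huang [7] obtained semicontinuity results for locally Lipschitz objective mappings.

Karaman et al. [1] used the Minkowski difference to define a relation which, unlike Kuroiwa's, is a partial order on bounded sets. A parallel theory has grown around it. Khushboo and Lalitha [8] developed scalarizations, Preechasilp and Wangkeeree [9] studied semicontinuity, and Ansari et al. [10] studied convergence of solution sets. Yang et al. [11] set out to obtain results like those of [7] for the new order. Behind their work lies a general question: can a Lipschitz problem under Karaman's order be rewritten as a Lipschitz problem under Kuroiwa's order, so that solutions and error estimates carry over, and what is the cost?

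We answer this question for uniformly bounded compact convex values in $\mathbb R^d$. Such a rewriting exists, and it preserves exactly the margin by which one value dominates, or fails to dominate, another. Among bounded transformations that preserve margins up to a constant factor, the least dimension of the new image space is
$$d^2\ \text{ if the new values are convex},\qquad \lceil d^2/2\rceil+1\ \text{ if they are only compact}.$$
The rewriting also singles out a notion of weak solution that is upper semicontinuous for continuous data and compact feasible sets. It differs from the one in [11], and an example shows that Theorems 3.1 and 3.2 of [11] fail as stated.

The closest earlier results are of two kinds. Lutwak [12] and Klain [13] showed that containment of a translate can be tested on simplices. For unrestricted translations, this Helly-type fact amounts to inclusion between Schneider's higher-order difference bodies [14], which lie in $\mathbb R^{d^2}$. Our first construction builds on it, but must also handle the ordering cone and the margins. In set optimization, Jahn [15] and Crespi et al. [16] described set relations by families of scalar functions, and Eichfelder et al. [17, 18] approximated problems under Kuroiwa's relations by multiobjective problems. We know of no earlier lower bound on the dimension of a reduction between the two orders, and of no reduction of the kind above in dimension below $d^2$.

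Section 2 contains the definitions and the geometric and analytic tools. In Sect. 3 we construct the reduction, apply it to parametric problems, and determine the two least dimensions and the number of scalar criteria.

## 2 Preliminaries

Throughout, $d\ge2$ and $p:=d^2-1$. In any Euclidean space, $|\cdot|$ is the norm, $\mathbb B$ the closed unit ball, $h_A$ the support function of $A$, and $d_H$ the Hausdorff distance. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. We fix a proper cone $K\subseteq\mathbb R^d$. Its polar $K^\circ=\{u:\langle u,k\rangle\le0\ \forall k\in K\}$ is also proper.

Let $\mathcal C$ be the family of nonempty compact convex subsets of the unit ball of $\mathbb R^d$. Any uniformly bounded family of such sets can be scaled into $\mathcal C$. The relations of [1] can be written as
$$A\preceq^m B\iff B-k\subseteq A\text{ for some }k\in K,\qquad A\ll^m B\iff B-k\subseteq A\text{ for some }k\in\operatorname{int}K .$$
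For a proper cone $C\subseteq\mathbb R^D$ and nonempty compact $P,Q\subseteq\mathbb R^D$, the relations of [4] are
$$P\preceq^l Q\iff Q\subseteq P+C,\qquad P\ll^l Q\iff Q\subseteq P+\operatorname{int}C.$$
With $C$ we fix $e$ and $\rho>0$ such that $e+\rho\mathbb B\subseteq C$. For $C=\mathbb R^D_+$ we take $e=(1,\dots,1)$.

**Definition 2.1** The *margins* of the two orders are
$$g_m(A,B)=\min_{k\in K}\max_{|u|=1}\big(h_B(u)-h_A(u)-\langle k,u\rangle\big),\qquad g_l(P,Q)=\min\{t\in\mathbb R:Q+te\subseteq P+C\}.$$

For $t\ge0$, the inequality $g_m(A,B)\le t$ means $A+t\mathbb B\preceq^mB$, and $g_m(A,B)\le-t$ means $A\preceq^mB+t\mathbb B$. In particular, $g_m(A,B)<0$ implies $A\ll^mB$. Also $g_m(A,A)=0$, and $g_m$ is $1$-Lipschitz in each argument.

The function $g_l$ is the usual Gerstewitz-type scalarization, cf. [19]. We have
$$g_l(P,Q)=\max_{y\in Q}\tau_P(y),\qquad \tau_P(y):=\min\{t:y+te\in P+C\},\tag{1}$$
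and $\tau_P$ is $(1/\rho)$-Lipschitz. The relations $P\preceq^lQ$ and $P\ll^lQ$ are equivalent to $g_l(P,Q)\le0$ and $g_l(P,Q)<0$, respectively.

**Definition 2.2** A *transformation in dimension $D$* is a map $\Phi$ from $\mathcal C$ to the nonempty compact subsets of a fixed ball of $\mathbb R^D$, where $\mathbb R^D$ carries some proper cone. It is a *reduction* if there is $M\ge1$ such that, for all $A,B\in\mathcal C$,
$$g_l(\Phi A,\Phi B)\ \text{ lies between }\ M^{-1}g_m(A,B)\ \text{ and }\ Mg_m(A,B).$$
A reduction is *isometric* if $M=1$.

Thus a reduction preserves and reflects the order, and changes each tolerance by a bounded factor. No linearity is assumed.

**Lemma 2.1** [20] *Call a mapping d.c. if each coordinate is a difference of convex functions. On open convex subsets of Euclidean spaces, $C^2$ mappings are d.c., and compositions of d.c. mappings are d.c.*

We also use the following fact [21]. If $f$ is proper, closed and convex, then its Moreau envelope $z\mapsto\min_v\big(f(v)+\frac12|v-z|^2\big)$ is convex and has a $1$-Lipschitz gradient. If $\xi\in\partial f(v)$, the envelope has value $f(v)+\frac12|\xi|^2$ and gradient $\xi$ at $v+\xi$.

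Let $\Sigma_q=\{v\in\mathbb R^q_+:\sum v_i\le1\}$ and $w(v)=(v,1-\sum v_i)$. For compact convex $P\subseteq\mathbb R^{q+1}$, put $\sigma_P(v)=h_P(-w(v))$. For convex $P,Q$ and $C=\mathbb R^{q+1}_+$, separation gives
$$g_l(P,Q)=\max_{\Sigma_q}(\sigma_Q-\sigma_P).\tag{2}$$

**Lemma 2.2** *Let $f:\mathbb R^q\to\mathbb R$ be convex, with values and subgradients bounded by $L$ on $\Sigma_q$. Then $f=\sigma_P$ on $\Sigma_q$ for a compact convex set $P\subseteq[-3L,3L]^{q+1}$.*

*Proof* Let $P$ consist of the points $y$ of this cube with $-\langle y,w(\cdot)\rangle\le f$ on $\Sigma_q$. An affine function supporting $f$ at a point of $\Sigma_q$ has the form $-\langle y,w(\cdot)\rangle$, where the numbers $-y_i$ are its values at the vertices. They are bounded by $3L$, so $y\in P$. □

**Lemma 2.3** *Let $f_1,f_2:\mathbb R^p\to\mathbb R$ be convex, let $g=\max_{\Sigma_p}(f_2-f_1)$ be attained at $v_0$, and let $\xi\in\partial f_2(v_0)$. For a differentiable convex function $\varphi$, put $f_i^\varphi=\min_{\Sigma_p}(f_i+\varphi)$. Then*

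(i) *$f_2^\varphi-f_1^\varphi\le g$, with equality if $\nabla\varphi(v_0)=-\xi$;*

(ii) *$f_2^\varphi-f_1^\varphi\ge g-\frac12|z-v_0-\xi|^2$ if $\varphi=\frac12|\cdot-z|^2$.*

*Proof* The inequality in (i) follows from $f_2\le f_1+g$. We always have $f_1^\varphi\le f_1(v_0)+\varphi(v_0)$. If $\nabla\varphi(v_0)=-\xi$, then $v_0$ minimizes $f_2+\varphi$, which gives equality. In case (ii),
$$(f_2+\varphi)(v)-(f_2+\varphi)(v_0)\ge\langle\xi+v_0-z,v-v_0\rangle+\tfrac12|v-v_0|^2\ge-\tfrac12|\xi+v_0-z|^2. \qquad\square$$

The next proposition is a version, with a cone and a margin, of the criteria in [12, 13]. Let $\mathcal T$ be the set of $u=(u_0,\dots,u_d)\in(\mathbb R^d)^{d+1}$ with $\sum|u_i|=1$ and $\sum u_i\in K^\circ$.

**Proposition 2.1** *For $A,B\in\mathcal C$,*
$$g_m(A,B)=\max_{u\in\mathcal T}\sum_{i=0}^d\big(h_B(u_i)-h_A(u_i)\big),$$
*and the maximum is attained at some $u$ with $\sum u_i=0$ or $u_0=0$.*

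*Proof* Let $f=h_B-h_A$ and $g=g_m(A,B)$, and let $k$ attain the minimum in Definition 2.1. Then $f(z)\le g|z|+\langle k,z\rangle$ for all $z$. Summing gives $\sum f(u_i)\le g$ on $\mathcal T$.

Let $Z$ be the set of unit vectors $z$ with $f(z)=g+\langle k,z\rangle$. The convex function minimized in Definition 2.1 has subdifferential $-\operatorname{conv}Z$ at $k$. By optimality, there is $b\in(\operatorname{conv}Z)\cap K^\circ$ with $\langle b,k\rangle=0$.

If $b=0$, Carathéodory's theorem gives nonnegative multiples $u_0,\dots,u_d$ of points of $Z$ with $\sum u_i=0$ and $\sum|u_i|=1$. If $b\ne0$, its conic version writes $b$ as a sum of $d$ such multiples $u_1,\dots,u_d$; we put $u_0=0$ and normalize. In both cases $\sum f(u_i)=g+\langle k,\sum u_i\rangle=g$. □

All our lower bounds come from one family of simplices. The tuples $a=(a_0,\dots,a_d)$ of unit vectors of $\mathbb R^d$ form a manifold of dimension $(d+1)(d-1)=p$. Let $U$ be a small neighborhood of the vertex tuple of a regular simplex, identified with an open ball of $\mathbb R^p$ by a smooth chart. There are smooth positive weights $\mu_i(a)$ on $U$ with $\sum\mu_i(a)=1$ and $\sum\mu_i(a)a_i=0$. Put
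$$\delta(a,b)=\tfrac12\sum_i\mu_i(a)|a_i-b_i|^2 .$$
The Hessian of $\delta(\cdot,b)$ at $b$ is positive definite. After shrinking $U$, we may assume that for $a,b\in U$ the function $\delta(\cdot,b)$ is convex, $c|a-b|^2\le\delta(a,b)<1$ for some $c>0$, and $\max_j\langle a_i,b_j\rangle=\langle a_i,b_i\rangle$. Fix $k_0\in\operatorname{int}K$ with $|k_0|\le\frac12$, and define
$$A(t,a)=\{y:\langle y,a_i\rangle\le t\ \ \forall i\},\qquad B(s,b)=k_0+s\operatorname{conv}\{b_0,\dots,b_d\}.$$

**Proposition 2.2** *There is $r>0$ such that, for $s,t\in(0,r]$ and $a,b\in U$, these simplices belong to $\mathcal C$ and the following hold.*

(i) *$g_m(A(t,a),B(s,b))\ge s(1-\delta(a,b))-t$, with equality if the right side is nonpositive.*

(ii) *$g_m(A(t,a),A(s,a))\le s-t$ if $s\le t$.*

(iii) *There is $c>0$ such that, for all small $\varepsilon>0$, one can find $N\ge c\varepsilon^{-p/2}$ pairs $A_i,B_i$ of these simplices with*
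$$g_m(A_i,B_i)\ge\varepsilon,\qquad A_i\preceq^mB_j\quad(i\ne j).$$

*Proof* The simplices lie in $\mathbb B$ when $r$ is small. Since $A(s,a)+(t-s)\mathbb B\subseteq A(t,a)$, (ii) holds.

The inequality in (i) is Proposition 2.1 with $u_i=\mu_i(a)a_i$. For the equality, write $\delta=\delta(a,b)$ and $\delta_i=\frac12|a_i-b_i|^2$. The map $y\mapsto(\langle y,a_i\rangle)_i$ is an isomorphism onto the hyperplane orthogonal to $(\mu_i(a))_i$, with uniformly bounded inverse. So there is $y$ with $|y|=O(r)$ and $\langle y,a_i\rangle=s(\delta_i-\delta)$ for all $i$. For small $r$ we have $k:=k_0-y\in K$, and $B(s,b)-k\subseteq A(s(1-\delta),a)$. Adding $(t-s(1-\delta))\mathbb B$ to both sides proves the equality.

For (iii), take points $a^1,\dots,a^N$ of a grid in $U$, with mesh a large multiple of $\sqrt\varepsilon$, so that $r\delta(a^i,a^j)\ge\varepsilon$ for $i\neq j$. Apply (i) to $A_i=A(r-\varepsilon,a^i)$ and $B_i=B(r,a^i)$. □

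The pattern in (iii) is the standard example of Dushnik and Miller [22], with a margin. For nonconvex transformations we also need the following Sard-type statement, including its borderline case $2(D-1)=p$.

**Proposition 2.3** *Let $f:\mathbb R^D\times U\to\mathbb R$ be bounded, and $L$-Lipschitz in its first argument. Let $J$ be the set of $(a,t,\xi)\in U\times\mathbb R\times\mathbb R^p$ for which some $y\in\mathbb R^D$ satisfies*
$$f(y,a)=t,\qquad f(y,a')\ge t+\langle\xi,a'-a\rangle\quad\forall a'\in U.$$
*If $2(D-1)\le p$, then $J$ has Lebesgue measure zero.*

*Proof* Extend $f(y,\cdot)$ by $+\infty$ outside $U$, take its closed convex hull, and let $\hat f(y,\cdot)$ be the Moreau envelope of this hull. These operations are monotone and commute with adding constants, so $\hat f(y,z)$ is $L$-Lipschitz in $y$. Its gradient $V=\nabla_z\hat f$ is $1$-Lipschitz in $z$.

The diffeomorphism $(a,t,\xi)\mapsto(a+\xi,t+\frac12|\xi|^2,\xi)$ sends each point of $J$ to a point $(z,\hat f(y,z),V(y,z))$. It therefore suffices to show that, for closed cubes $I\subseteq\mathbb R^D$ and $Z\subseteq\mathbb R^p$, the set
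$$J'=\{(z,\hat f(y,z),V(y,z)):y\in I,\ z\in Z\}$$
is null.

Let $\Delta_h$ denote the increment from $y$ to $y+h$. The function $\Delta_h\hat f(y,\cdot)$ is bounded by $L|h|$ and has the $2$-Lipschitz gradient $\Delta_hV$. Moving $z$ by $\frac12\Delta_hV$ increases it by at least $\frac14|\Delta_hV|^2$. Hence
$$|\Delta_hV|^2\le8L|h|.\tag{3}$$
In particular, $V$ is continuous and $J'$ is compact.

We improve (3) on average. Let $\chi(z)\ge0$ be smooth, compactly supported and equal to $1$ on $Z$. Integration by parts in $z$ gives
$$\int_I\!\int\chi|\Delta_hV|^2\,dz\,dy=-\int_I\!\int\Delta_h\hat f\,\big(\chi\,\Delta_h\operatorname{div}_zV+\langle\nabla\chi,\Delta_hV\rangle\big)\,dz\,dy=o(|h|).\tag{4}$$
Here we used $|\Delta_h\hat f|\le L|h|$, inequality (3), and the continuity of translations in $L^1_{\rm loc}$, applied to the bounded measurable function $\operatorname{div}_zV$.

Put $\omega_\varepsilon=\varepsilon^{-1/2}\max_{|h|\le\varepsilon}|\Delta_hV|$. These functions are uniformly bounded by (3). If $h_1,\dots,h_n$ is an $\eta$-net of $\mathbb B$, then
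$$\omega_\varepsilon\le\sqrt{8L\eta}+\varepsilon^{-1/2}\sum_j|\Delta_{\varepsilon h_j}V|.$$
Since $\eta$ is arbitrary, (4) shows that $\omega_\varepsilon\to0$ in $L^2(I\times Z)$, and hence in $L^p(I\times Z)$.

Divide $I$ into congruent cubes of diameter $\varepsilon$. Fix $z$ and a point $y$ of one cube. The image of that cube under $(\hat f,V)(\cdot,z)$ lies in the product of an interval of length $2L\varepsilon$ and a ball of radius $\sqrt\varepsilon\,\omega_\varepsilon(y,z)$. We average over $y$ in the cube, sum over the cubes and integrate over $z$. The measure of $J'$ is then at most a constant times
$$\varepsilon^{1+p/2-D}\int_{I\times Z}\omega_\varepsilon^p ,$$
which tends to zero because $D\le1+p/2$. □

Finally, let $X$ and $\Lambda$ be subsets of normed spaces, $F:X\to\mathcal C$ and $S:\Lambda\to2^X$. We consider the parametric problem
$$\text{(PSOP)}\qquad\min F(x)\quad\text{s.t.}\quad x\in S(\lambda).$$

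**Definition 2.3** Let $x\in S(\lambda)$ and $\varepsilon\ge0$. We write

(i) $x\in E_m(\lambda)$ if no $y\in S(\lambda)$ satisfies $F(y)\preceq^mF(x)$ and $F(y)\ne F(x)$;

(ii) $x\in W_m(\lambda)$ if no $y\in S(\lambda)$ satisfies $F(y)\ll^mF(x)$;

(iii) $x\in\widehat W^\varepsilon_m(\lambda)$ if no $y\in S(\lambda)$ satisfies $g_m(F(y),F(x))<-\varepsilon$.

The first two are the solution sets of [1, 11], and $E_m\subseteq W_m\subseteq\widehat W_m^0$. For an objective $G$ under $\preceq^l$, let $E_l(\lambda)$ consist of the feasible $x$ such that $G(y)\preceq^lG(x)$ implies $G(x)\preceq^lG(y)$ for all feasible $y$. As in [18], $W_l^\varepsilon(\lambda)$ consists of the feasible $x$ such that no feasible $y$ satisfies $G(y)\ll^lG(x)-\varepsilon e$.

## 3 Reduction and stability of solutions of (PSOP)

We begin with the reduction that keeps the values convex.

**Theorem 3.1** *There is a convex-valued isometric reduction $\Phi_0$ in dimension $d^2$, with $C=\mathbb R^{d^2}_+$. It is Lipschitz for $d_H$, preserves inclusion, and satisfies*
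$$\Phi_0(tA+(1-t)B)=t\,\Phi_0A+(1-t)\,\Phi_0B,\qquad A,B\in\mathcal C,\ t\in[0,1].$$

*Proof* We first parametrize the maximizers in Proposition 2.1 by a d.c. mapping of $p$ variables. Take disjoint closed balls $O_0,O_1\subseteq\Sigma_p$ and a smooth function $\theta$ on $\mathbb R^p$ with $\theta=0$ on $O_0$ and $\theta=1$ on $O_1$. Let $(\omega_1,\dots,\omega_d)$ be a smooth mapping from $\mathbb R^p$ to the unit sphere of $(\mathbb R^d)^d$ which maps each of the two balls onto that sphere. Spherical coordinates, with the argument multiplied by a large constant, give such a mapping.

Fix $n\in\operatorname{int}K^\circ$. The function $\gamma(b)=\min\{t\ge0:b+tn\in K^\circ\}$ is finite and convex. Put
$$s=\sum_{i=1}^d\omega_i,\qquad\omega_0=-\theta s+\gamma\big((1-\theta)s\big)n,\qquad\pi=\frac{(\omega_0,\dots,\omega_d)}{|\omega_0|+\dots+|\omega_d|}.$$
The denominator is at least $1$, and $\sum_{i=0}^d\omega_i\in K^\circ$ by the definition of $\gamma$. Thus $\pi$ takes values in $\mathcal T$.

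On $O_1$ we have $\omega_0=-s$, so $\pi(O_1)$ contains every $u\in\mathcal T$ with $\sum u_i=0$. On $O_0$ we have $\omega_0=0$ whenever $s\in K^\circ$, so $\pi(O_0)$ contains every $u\in\mathcal T$ with $u_0=0$. By Proposition 2.1,
$$g_m(A,B)=\max_{v\in\Sigma_p}\sum_{i=0}^d(h_B-h_A)(\pi_i(v)).\tag{5}$$

By Lemma 2.1, the scalar coordinates $\pi^j$, $1\le j\le d(d+1)$, are d.c. on $\mathbb R^p$. By Lemma 2.2, there are compact convex sets $P_j,Q_j\subseteq\mathbb R^{p+1}$ with $\pi^j=\sigma_{P_j}-\sigma_{Q_j}$ on $\Sigma_p$. Define
$$\Phi_0A=\operatorname{conv}\bigcup_{a\in A^{d+1}}\ \sum_j\big((1+a^j)P_j+(1-a^j)Q_j\big),$$
where $a^j\in[-1,1]$ are the scalar coordinates of $a$. These sets are compact, convex and uniformly bounded.

Let $\Pi=(\Pi_0,\dots,\Pi_d)$ be the mapping with scalar coordinates $h_{P_j}-h_{Q_j}$. Then
$$h_{\Phi_0A}=\sum_j(h_{P_j}+h_{Q_j})+\sum_{i=0}^dh_A\circ\Pi_i .$$
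This formula shows that $\Phi_0$ is Lipschitz, preserves inclusion and is affine. The first sum does not depend on $A$, and $\Pi(-w(v))=\pi(v)$ on $\Sigma_p$. Hence (2) and (5) give $g_l(\Phi_0A,\Phi_0B)=g_m(A,B)$. □

The mapping $\Phi_0$ does not depend on $F$, $S$ or $\lambda$. It therefore transports whole solution mappings.

**Theorem 3.2** *Let $F:X\to\mathcal C$ and $G=\Phi_0\circ F$.*

(i) *For all $\lambda$ and all $\varepsilon\ge0$, the solution sets of $F$ and $G$ satisfy $E_m(\lambda)=E_l(\lambda)$ and $\widehat W^\varepsilon_m(\lambda)=W^\varepsilon_l(\lambda)$. If $F$ is continuous, is locally Lipschitz, or has a convex graph, then $G$ has the same property.*

(ii) *Suppose that $F$ is continuous, $S$ is continuous at $\lambda_0$, and $S(\lambda_0)$ is nonempty and compact. Then $\widehat W_m^\varepsilon$ is u.s.c. at $\lambda_0$, with a compact value there. If also $E_m(\lambda_0)=\widehat W^0_m(\lambda_0)$, then $E_m$ and $W_m$ are u.s.c. at $\lambda_0$.*

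*Proof* Part (i) follows from Theorem 3.1 and the antisymmetry of $\preceq^m$.

For (ii), the usual argument for $W_l^\varepsilon$ now applies. Let $\lambda_n\to\lambda_0$ and $x_n\in W_l^\varepsilon(\lambda_n)$. Along a subsequence, $x_n\to x\in S(\lambda_0)$. Each $y\in S(\lambda_0)$ is a limit of points $y_n\in S(\lambda_n)$, and the inequality $g_l(G(y_n),G(x_n))\ge-\varepsilon$ passes to the limit. So $x\in W_l^\varepsilon(\lambda_0)$, which proves upper semicontinuity and compactness. The last assertion follows from $E_m\subseteq W_m\subseteq\widehat W_m^0$. □

The next example shows that $\widehat W_m^0$ cannot be replaced by $W_m$.

*Example 3.1* Let $K=\mathbb R^2_+$, $\Lambda=[-1,1]$, $X=[0,1]\times[-1,1]$, and
$$S(\lambda)=\{(t,\lambda t):0\le t\le1\},\qquad F(x)=\tfrac14\big((x_1,x_1)+|x_2|\mathbb B\big).$$
On $S(0)$ the values are singletons, so $E_m(0)=W_m(0)=\{(0,0)\}$, while $\widehat W_m^0(0)=S(0)$.

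Let $\lambda\ne0$, and suppose that $F(y)\preceq^mF(x)$ for distinct $x,y\in S(\lambda)$. Comparing radii gives $h:=y_1-x_1>0$. Containment then requires $|(h,h)+k|\le|\lambda|h$ for some $k\in K$, which is impossible. Hence $E_m(\lambda)=W_m(\lambda)=S(\lambda)$, and neither mapping is u.s.c. at $0$.

Here $S$ is continuous and compact-valued, and $F$ is Lipschitz with compact convex values. The weak $-K$-Lipschitz condition of [11] follows from the Lipschitz condition. Straight paths show that $F$ is strictly $m$-quasiconnected on $S(0)$ in the sense of [11]. Thus the upper semicontinuity asserted in [11, Theorems 3.1 and 3.2] needs a further hypothesis.

In the rest of the section we put $f_A=\sigma_{\Phi_0A}$. These functions are convex on $\mathbb R^p$, uniformly bounded on $\Sigma_p$, and have a common Lipschitz constant $L$. Moreover, $g_m(A,B)=\max_{\Sigma_p}(f_B-f_A)$. Let
$$\tilde f_A(z)=\min_{v\in\Sigma_p}\big(f_A(v)+\tfrac12|v-z|^2\big).$$
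By Lemma 2.3, for each pair $A,B$ there is $z_0\in(L+1)\mathbb B$ such that
$$g_m(A,B)-\tfrac12|z-z_0|^2\le\tilde f_B(z)-\tilde f_A(z)\le g_m(A,B)\qquad\forall z\in\mathbb R^p.\tag{6}$$

We now show that $d^2$ is optimal, and measure the loss in lower dimensions.

**Theorem 3.3** *For $\beta\ge1$, consider convex-valued transformations $\Phi$ in dimension $D$ such that, for some $c>0$ and all $A,B\in\mathcal C$,*
$$A\preceq^mB\ \Rightarrow\ \Phi A\preceq^l\Phi B,\qquad g_m(A,B)>0\ \Rightarrow\ g_l(\Phi A,\Phi B)\ge c\,g_m(A,B)^\beta .\tag{7}$$

(i) *If one exists, then $\beta(D-1)\ge d^2-1$.*

(ii) *If $2\le D<d^2$ and $\beta(D-1)>d^2-1$, then one exists with $C=\mathbb R^D_+$ and $g_l(\Phi A,\Phi B)\le\max\{g_m(A,B),0\}$.*

*In particular, the least dimension of a convex-valued reduction is $d^2$.*

*Proof* (i) Take the pairs of Proposition 2.2(iii) and put $\eta=\rho c\varepsilon^\beta$, with $\varepsilon$ so small that $\eta<1$. By (1) and (7), some $y_i\in\Phi B_i$ has distance at least $\eta$ from the closed convex set $\Phi A_i+C$. This set contains $y_j$ for all $j\ne i$. So there are unit vectors $n_i$ with
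$$\langle n_i,y_i-y_j\rangle\ge\eta\qquad(j\ne i).$$

We count these points by the method of Dudley [23] and Bronshtein and Ivanov [24]. Each point $y_i+n_i$ has distance $1$ from $H=\operatorname{conv}\{y_1,\dots,y_N\}$, and
$$|(y_i+n_i)-(y_j+n_j)|^2\ge2\langle y_i-y_j,n_i-n_j\rangle\ge4\eta .$$
The open balls of radius $\sqrt\eta$ about these points are therefore disjoint, and they lie in $\{y:|\operatorname{dist}(y,H)-1|\le\sqrt\eta\}$. Since $H$ lies in a fixed ball, Steiner's formula bounds the volume of this shell by $O(\sqrt\eta)$. Hence $N=O(\eta^{-(D-1)/2})$. As $N$ is at least a constant times $\varepsilon^{-p/2}$, letting $\varepsilon\to0$ gives $\beta(D-1)\ge p$.

(ii) Let $q=D-1$ and write $\mathbb R^p=\mathbb R^q\times\mathbb R^{p-q}$. For $j\ge0$, let $Z_j$ be a $2^{-j}$-net of the ball $(L+1)\mathbb B\subseteq\mathbb R^{p-q}$ with $O(2^{j(p-q)})$ points. Put $s_j=s_02^{-j(\beta-1)}$.

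In $\mathbb R^q$, a family of $\#Z_j$ disjoint balls of radius $(L+2)s_j$ fits into a cube of side $O(s_02^{j(p/q-\beta)})$. These sides are summable. For small $s_0\le1$, all the balls can therefore be placed disjointly in $\Sigma_q$. Denote their centers by $v_{j,\zeta}$, $\zeta\in Z_j$.

Let $\chi:\mathbb R^q\to[0,1]$ be smooth, equal to $1$ on $(L+1)\mathbb B$, and supported in the interior of $(L+2)\mathbb B$. Define
$$\Psi_A(v)=M_1|v|^2+\sum_{j\ge0}\sum_{\zeta\in Z_j}s_j^2\,\chi\Big(\frac{v-v_{j,\zeta}}{s_j}\Big)\,\tilde f_A\Big(\frac{v-v_{j,\zeta}}{s_j},\zeta\Big).$$
The terms of the sum have disjoint supports. Their values, and the Lipschitz constants of their gradients, are bounded independently of $A$, $j$ and $\zeta$. So, for a large constant $M_1$, the functions $\Psi_A$ are convex and uniformly bounded on bounded sets. Lemma 2.2 gives a convex-valued transformation with $\sigma_{\Phi A}=\Psi_A$ on $\Sigma_q$.

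Let $g=g_m(A,B)$; note that $g\le2$. By (2) and (6), $g_l(\Phi A,\Phi B)\le\max\{g,0\}$. If $g>0$, choose $j\ge0$ with $4^{-j}\le g<4^{1-j}$. Write $z_0=(z_0',z_0'')$ in (6), and choose $\zeta\in Z_j$ within $2^{-j}$ of $z_0''$. At $v=v_{j,\zeta}+s_jz_0'$ we get
$$\Psi_B(v)-\Psi_A(v)\ge\tfrac12s_j^2g\ge\tfrac12s_0^2\,4^{1-\beta}g^\beta .$$
This proves (ii).

A reduction satisfies (7) with $\beta=1$, so the last assertion follows from (i) and Theorem 3.1. □

If the new values need not be convex, the dimension can be roughly halved, and no more.

**Theorem 3.4** *A reduction in dimension $D$, with compact but not necessarily convex values, exists if and only if $D\ge\lceil d^2/2\rceil+1$. In that case it can be chosen isometric and Lipschitz for $d_H$, with $C=\mathbb R^D_+$.*

*Proof* Put $q=D-1$. The stated condition is equivalent to $2q>p$.

*Sufficiency.* We use Weierstrass-type series to build a family of convex functions that depends in a Lipschitz way on only $q$ parameters, but whose gradients fill a ball of $\mathbb R^p$ at each point of $\Sigma_p$.

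Since $p/q<2$, we can choose an integer $R\ge2$ such that $\kappa:=\lceil(10R)^{p/q}\rceil$ satisfies $2\kappa<R^2$. A *digit* is a list of $p$ pairs $(n_i,\vartheta_i)$, where $n_i$ is an integer with $|n_i|\le2R$ and $\vartheta_i\in\{0,\pi/2\}$. There are at most $(10R)^p$ digits, so there is an injection $\iota$ of the digits into $\{0,\dots,\kappa-1\}^q$.

Let $\nu_j=R^j/(4R(L+1)j^2)$. To a sequence of digits $\alpha_j=(n_{ij},\vartheta_{ij})_{i\le p}$, $j\ge1$, associate
$$y=\sum_{j\ge1}\frac{\iota(\alpha_j)}{(2\kappa)^j},\qquad\varphi_y(v)=\frac{|v|^2}2+(L+1)\sum_{i=1}^p\sum_{j\ge1}\frac{n_{ij}}{R^j\nu_j}\sin(\nu_jv_i+\vartheta_{ij}).$$
The points $y$ form a compact set $\Gamma\subseteq\mathbb R^q$. If two sequences first differ at place $j$, then $|y-y'|_\infty\ge\frac12(2\kappa)^{-j}$, while the two functions differ by $O(j^2R^{-2j})$. Hence $y$ determines the sequence and, for some $M_2$,
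$$\sup|\varphi_y-\varphi_{y'}|\le M_2|y-y'|_\infty .\tag{8}$$
The Hessian of $\varphi_y-\frac12|\cdot|^2$ is diagonal, with entries bounded by $\sum_j1/(2j^2)<1$. So $\varphi_y$ is convex.

We claim that for $v\in\Sigma_p$ and $|\xi|\le L$ there is $y\in\Gamma$ with $\nabla\varphi_y(v)=-\xi$. For each $i$ we must solve
$$\sum_{j\ge1}n_{ij}R^{-j}\cos(\nu_jv_i+\vartheta_{ij})=-\frac{\xi_i+v_i}{L+1}\in[-1,1].$$
Suppose that the remainder after $j-1$ terms has modulus at most $R^{1-j}$. Choose $\vartheta_{ij}$ so that the cosine has modulus at least $\frac12$. Then some integer $n_{ij}$ with $|n_{ij}|\le2R$ leaves a remainder of modulus at most $R^{-j}$. The claim follows by induction.

Put $\psi_A(y)=\min_{\Sigma_p}(f_A+\varphi_y)$. By (8), $\psi_A$ is $M_2$-Lipschitz for $|\cdot|_\infty$. By the claim and Lemma 2.3(i),
$$\max_\Gamma(\psi_B-\psi_A)=g_m(A,B).\tag{9}$$
Define $T:\mathbb R^q\to\mathbb R^D$ by $Th=qM_2(h,-\sum h_i)$. The coordinates of $Th$ sum to zero, so $\max_i(Th)_i\ge M_2|h|_\infty$. Let
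$$\Phi A=\{Ty-\psi_A(y)e:y\in\Gamma\}.$$
These sets are compact and uniformly bounded. By (9), $|\psi_A-\psi_B|\le d_H(A,B)$, so $\Phi$ is Lipschitz. Finally,
$$g_l(\Phi A,\Phi B)=\max_{y\in\Gamma}\min_{y'\in\Gamma}\Big(\psi_B(y)-\psi_A(y')+\max_i\big(T(y'-y)\big)_i\Big).$$
The Lipschitz bound on $\psi_A$ shows that the inner minimum is attained at $y'=y$. By (9), $\Phi$ is isometric.

*Necessity.* Let $\Phi$ be a reduction with constant $M$, and write $P(t,a)=\Phi A(t,a)+C$. By Proposition 2.2(ii),
$$P(t,a)-M^{-1}(t'-t)e\subseteq P(t',a),\qquad0<t\le t'\le r.\tag{10}$$
For $y\in\mathbb R^D$ and $a\in U$, define
$$\phi(y,a)=\inf\big(\{t\in(0,r]:y\in P(t,a)\}\cup\{r\}\big).$$
If $y\in P(t,a)$, then $y'+\rho^{-1}|y-y'|e\in P(t,a)$. Together with (10), this shows that $\phi$ is $(M/\rho)$-Lipschitz in $y$.

Fix $s\in(0,r)$ and $a,b\in U$. Put $H_{s,b}=s(1-\delta(\cdot,b))$ and $t=H_{s,b}(a)$. By Proposition 2.2(i),
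$$g_l\big(\Phi A(H_{s,b}(a'),a'),\Phi B(s,b)\big)=0\qquad\forall a'\in U.$$
Thus $\phi(y,\cdot)\le H_{s,b}$ for every $y\in\Phi B(s,b)$. By (1), one of these points $y$ satisfies $y-\theta e\notin P(t,a)$ for all $\theta>0$. By (10), it lies in no $P(t',a)$ with $t'<t$. Hence $\phi(y,a)=H_{s,b}(a)$.

Since $H_{s,b}$ is concave, the triple
$$\big(a,\,-H_{s,b}(a),\,-\nabla H_{s,b}(a)\big)\tag{11}$$
belongs to the set $J$ of Proposition 2.3 for $f=-\phi$.

The identities $\delta(b,b)=0$ and $\nabla_a\delta(b,b)=0$ hold for all $b$. At $b=a$, the derivative of the last two entries of (11) with respect to $(s,b)$ is therefore block diagonal, with blocks $-1$ and $-s\nabla^2_{aa}\delta(a,a)$. It is invertible. By the inverse function theorem, the triples (11) cover a nonempty open subset of $\mathbb R^{2p+1}$. So $J$ is not null, and Proposition 2.3 gives $2(D-1)>p$. □

Our last result gives the cost of passing all the way to a multiobjective problem.

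**Theorem 3.5** *Let $N(\varepsilon)$ be the least $N$ for which there are functions $\phi_1,\dots,\phi_N:\mathcal C\to\mathbb R$ such that, for all $A,B\in\mathcal C$,*
$$A\preceq^mB\ \Longrightarrow\ \phi_j(A)\le\phi_j(B)\ \ \forall j\ \Longrightarrow\ A+\varepsilon\mathbb B\preceq^mB.$$
*There are $c_1,c_2>0$, depending only on $d$ and $K$, such that for all small $\varepsilon>0$,*
$$c_1\varepsilon^{-(d^2-1)/2}\le N(\varepsilon)\le c_2\varepsilon^{-(d^2-1)/2}.$$
*The upper bound is achieved by $1$-Lipschitz functions.*

*Proof* Let $z_1,\dots,z_N$ be a $\sqrt{2\varepsilon}$-net of $(L+1)\mathbb B\subseteq\mathbb R^p$ with $N=O(\varepsilon^{-p/2})$. By (6), the functions $\phi_j(A)=-\tilde f_A(z_j)$ satisfy both implications and are $1$-Lipschitz.

Conversely, let $\phi_1,\dots,\phi_N$ satisfy the implications, and apply Proposition 2.2(iii) with $2\varepsilon$. For each $i$, some criterion $\phi$ satisfies $\phi(A_i)>\phi(B_i)$. If one criterion served two indices $i\ne j$, we would have
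$$\phi(A_i)>\phi(B_i)\ge\phi(A_j)>\phi(B_j)\ge\phi(A_i).$$
So there are at least as many criteria as pairs. □

*Remark 3.1* The lower bounds in Theorems 3.3–3.5 use only the simplices $A(t,a)$ and $B(s,b)$. These are the values of one Lipschitz mapping on a bounded subset of $\mathbb R^{d^2}$. The bounds therefore remain valid in the worst case even if the transformation is adapted to the objective mapping.

*Remark 3.2* For Kuroiwa's order on $\mathcal C$ with the cone $\mathbb R^d_+$, the argument of Theorem 3.5, applied to $\sigma_A$, needs only $O(\varepsilon^{-(d-1)/2})$ criteria. This is the classical rate of [23, 24]. Passing to Karaman's order multiplies the exponent by $d+1$.

*Remark 3.3* Unlike [11], we assume throughout that the original values are convex and lie in a finite-dimensional space. The two least dimensions are determined for every $d\ge2$ and every proper cone $K$. We do not know whether the critical exponent $\beta=(d^2-1)/(D-1)$ in Theorem 3.3 is attained when $2\le D<d^2$.

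## References

1. Karaman, E., Soyertem, M., Güvenç, I.A., Tozkan, D., Küçük, M., Küçük, Y.: Partial order relations on family of sets and scalarizations for set optimization. Positivity **22**, 783–802 (2018)
2. Khan, A.A., Tammer, C., Zălinescu, C.: Set-Valued Optimization. Springer, Heidelberg (2015)
3. Hamel, A.H., Heyde, F., Löhne, A., Rudloff, B., Schrage, C.: Set optimization – a rather short introduction. arXiv:1404.5928
4. Kuroiwa, D.: The natural criteria in set-valued optimization. RIMS Kôkyûroku **1031**, 85–90 (1998)
5. Xu, Y.D., Li, S.J.: Continuity of the solution set mappings to a parametric set optimization problem. Optim. Lett. **8**, 2315–2327 (2014)
6. Han, Y., Huang, N.J.: Well-posedness and stability of solutions for set optimization problems. Optimization **66**, 17–33 (2017)
7. Zhang, C.L., Huang, N.J.: Well-posedness and stability in set optimization with applications. Positivity **25**, 1153–1173 (2021)
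8. Khushboo, Lalitha, C.S.: Scalarizations for a set optimization problem using generalized oriented distance function. Positivity **23**, 1195–1213 (2019)
9. Preechasilp, P., Wangkeeree, R.: A note on semicontinuity of the solution mapping for parametric set optimization problems. Optim. Lett. **13**, 1085–1094 (2019)
10. Ansari, Q.H., Hussain, N., Sharma, P.K.: Convergence of the solution sets for set optimization problems. J. Nonlinear Var. Anal. **6**, 165–183 (2022)
11. Yang, M., Li, T., Xu, G.: Continuity of the solutions sets for parametric set optimization problems. J. Inequal. Appl. **2024**, 62 (2024)
12. Lutwak, E.: Containment and circumscribing simplices. Discrete Comput. Geom. **19**, 229–235 (1998)
13. Klain, D.A.: Containment and inscribed simplices. Indiana Univ. Math. J. **59**, 1231–1244 (2010)
14. Schneider, R.: Eine Verallgemeinerung des Differenzenkörpers. Monatsh. Math. **74**, 258–272 (1970)
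15. Jahn, J.: Vectorization in set optimization. J. Optim. Theory Appl. **167**, 783–795 (2015)
16. Crespi, G., Hamel, A.H., Rocca, M., Schrage, C.: Set relations and approximate solutions in set optimization. arXiv:1812.03300
17. Eichfelder, G., Rocktäschel, S.: Solving set-valued optimization problems using a multiobjective approach. Optimization **72**, 789–820 (2023)
18. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. **32**, 1184–1209 (2022)
19. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)
20. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
21. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273–299 (1965)
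22. Dushnik, B., Miller, E.W.: Partially ordered sets. Am. J. Math. **63**, 600–610 (1941)
23. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
24. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
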